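\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\X}{\mathcal{X}_0}
\newcommand{\Xh}{\hat{\mathcal{X}}_0}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ball}{\mathcal{B}}

\title{Stability of Linear Set-Membership Filters:\\
A Short Proof of a Corrected Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Set-Membership Filter (SMF) is stable with respect to (w.r.t.) its initial
condition if an inexact initial set still yields non-empty estimates at a
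bounded Hausdorff distance from the true sets. For linear time-invariant
systems, Cong, Wang, and Zhou stated a stability criterion for bounded initial
sets that cover the observable part of the true one. We replace their
set-intersection analysis with a short comparison of two trajectories, which
uses only the observability matrix and the variation-of-constants formula.
The criterion cannot be proved exactly as stated: it fails for a
two-dimensional, non-detectable system with interval noises. We therefore add
one hypothesis, which every detectable system satisfies. A separate converse
shows that the corrected criterion is also necessary when arbitrary uniformly
bounded noise sets are allowed, as they are in the original setting. The short
proof thus covers every system for which the original conclusion is true.
\end{abstract}

\section{Introduction}\label{sec:intro}

When only bounds on the noises are available, the natural state estimate is the
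set of all states that agree with the model and the measurements. The
Set-Membership Filter (SMF) computes this set recursively
\cite{Witsenhausen,BertsekasRhodes,CongFramework}. The recursion starts from a
set chosen by the designer, which seldom equals the true initial set.
\emph{Stability w.r.t.\ the initial condition} asks that this mismatch neither
empty the estimate nor carry it arbitrarily far from the true set.

For linear SMFs, the question was studied by Cong, Wang, and Zhou
\cite{Cong}.\footnote{Numbered references to \cite{Cong} are to the version
subtitled \emph{An Observation-Information Perspective}. An earlier arXiv
version states the criterion only for detectable systems with a non-singular
state matrix. That statement is correct and is contained in
Corollary~\ref{cor:detectable}.} Their main result, the stability criterion
\cite[Theorem~2]{Cong}, allows unobservable modes on the unit circle. Its proof
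encloses the estimate in an intersection of possibly unbounded sets, the
Observation-Information Tower (OIT). It then bounds the OIT for a non-singular
state matrix, treats zero eigenvalues by a Jordan splitting, and finally passes
to unobservable systems. Li et al.\ \cite{Li} extended the tower method to
sensor networks, and obtained bounded estimates for non-singular state matrices
under a condition weaker than detectability.

In observer theory, one usually compares two trajectories instead. This is the
idea of incremental input/output-to-state stability, due to Sontag and Wang
\cite{SontagWang}. For detectable linear systems, Kn\"ufer and M\"uller
\cite[Corollary~7]{Knufer} bound the difference of two trajectories by means of
a stabilizing observer gain, and a bound on the distance between two non-empty
SMF estimates follows at once. No such gain exists when an unobservable mode
lies on the unit circle.

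In this work, we apply the two-trajectory idea to the criterion of \cite{Cong},
without an observer gain. Throughout, the initial condition is bounded and
covers the observable part of the true initial set. The contributions are as
follows.
\begin{itemize}
\item We give a short proof of the criterion under one added hypothesis, which
is automatic for detectable systems (Theorem~\ref{thm:main}). The whole
argument is in Appendices~\ref{apx:window} and~\ref{apx:main}. We keep the
observability decomposition and the variation-of-constants step of \cite{Cong}.
One elementary estimate replaces Propositions~1 and~4, Lemmas~2 and~3, and
Theorem~1 of that paper.
\item We show that \emph{the criterion is false without an added hypothesis}
(Section~\ref{sec:example}).
\item We prove that our hypotheses are necessary for stability over the class
of noise sets allowed in \cite{Cong} (Theorem~\ref{thm:converse}). Hence the
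correction discards no system for which the original conclusion holds. This
converse is not used in the proof of the criterion.
\end{itemize}
The same viewpoint gives the OIT diameter bound \cite[Theorem~1]{Cong} in a few
lines, with the same constant. The filter designs of
\cite[Sections~5 and~6]{Cong} are not considered here.

Section~\ref{sec:model} sets up the model and the problem.
Section~\ref{sec:paths} introduces the basic estimate, and
Section~\ref{sec:stability} states the criterion and its converse.
Section~\ref{sec:example} presents the counterexample, and
Section~\ref{sec:conclusion} concludes.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced
matrix norm, $\Ball_R$ for the closed ball of radius $R$ about the origin, and
$\oplus$ for the Minkowski sum. The diameter of a set is $d(\cdot)$, and the
Hausdorff distance is $d_{\mathrm H}(\cdot,\cdot)$. The spectral radius, the
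smallest singular value, and the range of a matrix are $\rho(\cdot)$,
$\sigma_{\min}(\cdot)$, and $\mathrm{ran}(\cdot)$. The symbol $O(t)$ denotes a
quantity of norm at most $ct$, where $c$ depends only on the system matrices
and the chosen coordinates. In particular, $c$ never depends on time.

\section{System Model and Problem Description}\label{sec:model}

\subsection{Linear SMF with an Inexact Initial Set}

The system is
\begin{align}
x_{k+1}&=Ax_k+Bw_k,\label{eq:state}\\
y_k&=Cx_k+v_k,\label{eq:output}
\end{align}
where $k\in\N$, $x_k\in\R^n$, $w_k\in\R^p$, and $y_k,v_k\in\R^m$. By
\emph{admissible data} we mean:
\begin{itemize}
\item a true initial set $\X$ and an initial condition $\Xh$, both non-empty
and bounded;
\item noise sets with $d(\W_k)\le d_w$ and $d(\V_k)\le d_v$ for all $k$, where
$d_w,d_v<\infty$;
\item measurements $y_k$ generated by an \emph{actual run} with $x_0^*\in\X$,
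$w_k^*\in\W_k$, and $v_k^*\in\V_k$.
\end{itemize}
As in \cite{Cong}, the sets need not be convex or closed. Started from
$\Ss\subseteq\R^n$, the classical SMF returns
\begin{equation}\label{eq:filter}
\begin{split}
F_0(\Ss)&=\{x\in\Ss\colon y_0-Cx\in\V_0\},\\
F_k(\Ss)&=\{x\in AF_{k-1}(\Ss)\oplus B\W_{k-1}\colon y_k-Cx\in\V_k\},
\quad k\ge1.
\end{split}
\end{equation}
The \emph{estimate} is $F_k(\Xh)$, and the \emph{true set} is
$F_k(\X)$.\footnote{In \cite{Cong}, the true set is a conditional range of an
uncertain variable. It equals $F_k(\X)$ under the standing assumption there
that the noises and the initial state are unrelated; see
\cite[Section~2.1]{Cong}.}

An \emph{observability decomposition} \cite{Chen} is an invertible linear change
of coordinates $x\mapsto(z,u)$, with $z=P_ox$, in which
\begin{equation}\label{eq:decomp}
z_{k+1}=A_oz_k+B_ow_k,\qquad
u_{k+1}=A_uu_k+A_{21}z_k+B_uw_k,\qquad
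Cx_k=C_oz_k,
\end{equation}
and $(A_o,C_o)$ is observable. One always exists, and $(A,C)$ is detectable
exactly when $\rho(A_u)<1$. The Markov parameters are $H_j=CA^jB$, $j\in\N$.

\subsection{Problem Description}

The criterion of \cite{Cong} has two hypotheses:
\begin{itemize}
\item[(i)] $P_o\Xh\supseteq P_o\X$;
\item[(ii)] $\sup_{j\ge0}\|A_u^j\|<\infty$ and
$\sum_{j\ge0}\|A_u^jA_{21}\|<\infty$.
\end{itemize}
Condition~(i) does not depend on the decomposition, since $\ker P_o$ is always
the unobservable subspace. The asserted conclusion is the following property.

\begin{definition}[Stability]\label{def:stable}
The SMF for $(A,B,C)$ is stable w.r.t.\ the initial condition if, for all
admissible data satisfying~(i), it is well-posed, i.e., $F_k(\Xh)\ne\emptyset$
for all $k$, and the estimation gap
\[
g_k:=d_{\mathrm H}\big(F_k(\Xh),F_k(\X)\big)
\]
is bounded in $k$.
\end{definition}

\begin{remark}\label{rem:reading}
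In \cite{Cong}, condition~(ii) is printed as
$\lim_{k\to\infty}(A_u^k+\sum_{i<k}A_u^{k-1-i}A_{21})<\infty$. The two terms
generally have different sizes, so we read it as a bound on each of them, in
line with its use in \cite[Remark~4 and Appendix~C]{Cong}. Nothing is lost by
this choice: Theorem~\ref{thm:converse} shows that our form of~(ii) is
necessary, and the counterexample satisfies both forms.
\end{remark}

\begin{problem}\label{prob:main}
Give a direct proof of stability that applies to every triple $(A,B,C)$ whose
SMF is stable.
\end{problem}

\section{Differences of Consistent Trajectories}\label{sec:paths}

We work with the trajectories behind the sets in~\eqref{eq:filter}, a
description that goes back to \cite{Witsenhausen,BertsekasRhodes}.

\begin{definition}[Path]
A $k$-path from $\Ss$ consists of states $x_0,\dots,x_k$ and noises
$w_i\in\W_i$ $(0\le i<k)$ that obey~\eqref{eq:state}, with $x_0\in\Ss$ and
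$y_i-Cx_i\in\V_i$ for $0\le i\le k$.
\end{definition}

Each step of~\eqref{eq:filter} appends one noise and tests one measurement.
Hence \emph{$F_k(\Ss)$ is the set of endpoints of the $k$-paths from $\Ss$}.
We write $\Delta$ for the difference between two $k$-paths. Both explain the
same measurements, so
\begin{equation}\label{eq:diff}
\|\Delta w_i\|\le d_w\quad(i<k),\qquad
\|C_o\Delta z_i\|\le d_v\quad(i\le k).
\end{equation}
The textbook reconstruction of an observable state from a finite window of
inputs and outputs \cite{Chen} turns~\eqref{eq:diff} into the only auxiliary
result that the criterion needs.

\begin{lemma}[Window Bound]\label{lem:window}
Any two $k$-paths satisfy $\Delta z_i=O(\|\Delta z_0\|+d_w+d_v)$ for
$0\le i\le k$.
\end{lemma}

\begin{proof}
See Appendix~\ref{apx:window}.
\end{proof}

Taking differences also bounds the OIT, although we shall not use this later.
The OIT of \cite{Cong} is $\bigcap_{j=0}^{\delta}\mathcal O_{k,k-j}$, where
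$\mathcal O_{k,k-j}$ consists of the points
\begin{equation}\label{eq:oit}
A^j\xi+\sum_{l=1}^{j}A^{j-l}B\omega_l,\qquad
y_{k-j}-C\xi\in\V_{k-j},\quad \omega_l\in\W_{k-j+l-1}.
\end{equation}

\begin{proposition}[Diameter of the OIT; Theorem~1 of \cite{Cong}]
Let $A$ be non-singular, and let $(A,C)$ be observable with observability index
$\mu$. Let $Q_\delta$ have block rows $CA^{-\delta},\dots,CA^{-1},C$. For
$k\ge\delta\ge\mu-1$,
\[
d\bigg(\bigcap_{j=0}^{\delta}\mathcal O_{k,k-j}\bigg)\le
\frac{\big(\sum_{j=0}^{\delta}b_j^2\big)^{1/2}}{\sigma_{\min}(Q_\delta)},
\qquad b_j:=d_v+\sum_{l=1}^{j}\|CA^{-l}B\|\,d_w .
\]
\end{proposition}

\begin{proof}
Let $x,x'$ lie in the intersection. Subtracting their
representations~\eqref{eq:oit} and multiplying by $CA^{-j}$ gives
$\|CA^{-j}(x-x')\|\le b_j$. Thus $\|Q_\delta(x-x')\|^2\le\sum_jb_j^2$. Finally,
$\sigma_{\min}(Q_\delta)>0$, because $Q_\delta A^\delta$ is the observability
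matrix with $\delta+1\ge\mu$ block rows.
\end{proof}

\section{Stability Analysis of the Classical Linear SMF}\label{sec:stability}

We now state the corrected criterion.

\begin{theorem}[Stability Criterion]\label{thm:main}
Suppose that some observability decomposition satisfies~(ii) and
\begin{itemize}
\item[(iii)] at least one of the following holds:
\begin{itemize}
\item[(a)] $\sum_{j\ge0}\|A_u^jB_u\|<\infty$;
\item[(b)] all $H_j$ are zero;
\item[(c)] exactly one $H_j$ is non-zero, and $CA^n=0$.
\end{itemize}
\end{itemize}
Then the SMF is stable w.r.t.\ the initial condition. More precisely, for all
admissible data satisfying~(i) and all $k\in\N$,
\[
F_k(\Xh)\ne\emptyset\quad\text{and}\quad g_k=O(D),\qquad
D:=d(\X\cup\Xh)+d_w+d_v .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{apx:main}.
\end{proof}

\begin{remark}
Case~(a) is the principal one: the noise does not drive the unobservable modes
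on the unit circle. Together with~(ii), it is the summability form of the
conditions used for bounded estimates in \cite[Theorem~1]{Li}. In cases~(b)
and~(c), the process noise reaches the output either not at all or through a
pure delay. The estimate and the true set may then both grow without bound,
while staying close to each other.
\end{remark}

The detectable case \cite[Corollary~1]{Cong} follows with no added hypothesis.

\begin{corollary}[Detectable Systems]\label{cor:detectable}
If $(A,C)$ is detectable, the SMF is stable w.r.t.\ the initial condition.
Moreover, $d(F_k(\Xh))=O(D)$ for all admissible data satisfying~(i).
\end{corollary}

\begin{proof}
Since $\rho(A_u)<1$, we have $\sum_j\|A_u^j\|<\infty$, which gives~(ii)
and~(a). For the diameter, apply Lemma~\ref{lem:window} and~\eqref{eq:voc} to
two $k$-paths from $\Xh$.
\end{proof}

The next result shows that the hypotheses of Theorem~\ref{thm:main} cannot be
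weakened.

\begin{theorem}[Converse]\label{thm:converse}
If the SMF for $(A,B,C)$ is stable in the sense of Definition~\ref{def:stable},
then some observability decomposition satisfies~(ii) and~(iii).
\end{theorem}

\begin{proof}
See Appendix~\ref{apx:converse}.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:converse} solve Problem~\ref{prob:main}.
The converse uses the full class of admissible data, including noise sets that
are not convex or not closed. For special noise sets, less than~(iii) may
suffice. For instance, suppose that $w=(w',w'')$, that $\W_k=\W_k'\times\W_k''$,
and that $w''$ does not enter the equation for $z$. Under~(i) and~(ii), it is
then enough to have~(a) for the columns of $B_u$ that multiply $w'$. Indeed,
in~\eqref{eq:voc} one can use the path from $x_0^*$ that takes $w'$ from the
actual run and $w''$ from $\hat w$.
\end{remark}

\section{A Counterexample}\label{sec:example}

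This section shows that~(i) and~(ii) alone do not bound the estimation gap.
Consider the system, already in the form~\eqref{eq:decomp} with $x=(z,u)$,
\[
A=\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad
B=\begin{bmatrix}1\\1\end{bmatrix},\qquad
C=\begin{bmatrix}1&0\end{bmatrix},\qquad
\W_k=\V_k=[0,1].
\]
Take $\X=\{(0,0)\}$ and $\Xh=[-1,0]\times\{0\}$, so that~(i) holds. Since
$A_u=1$ and $A_{21}=0$, condition~(ii) holds, and the printed expression in
Remark~\ref{rem:reading} equals $1$ for every $k$. Let the actual run be zero.
Then $y_k=0$, and the measurement constraint reads $z_k\in[-1,0]$.

\underline{True set:} If $z_i=0$, then $z_{i+1}=w_i\ge0$, and the constraint
forces $w_i=0$. Hence $F_k(\X)=\{(0,0)\}$ for all $k$.

\underline{Estimate:} The states $(-1,i)$ with the noises $w_i=1$ form a path
from $\Xh$. Hence $(-1,k)\in F_k(\Xh)$.

Therefore $g_k\ge k$, which contradicts \cite[Theorem~2]{Cong}. The proof in
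\cite[Appendix~C]{Cong} compares each point of the estimate with a point of the
true set generated by the \emph{same} process noises. Such a point need not
exist: here, $w_0=1$ takes the true initial state to $z_1=1$, which $y_1=0$
rules out.

\section{Conclusion}\label{sec:conclusion}

For initial conditions covering the observable part of the true initial set, we
have derived the stability of the classical linear SMF from a finite-window
bound on the difference of two trajectories. The criterion of \cite{Cong} holds
unchanged for detectable systems and needs condition~(iii) in general. With this
condition, it is necessary and sufficient for stability over all admissible
data.

\appendix

\section{Proof of Lemma~\ref{lem:window}}\label{apx:window}

By~\eqref{eq:decomp} and~\eqref{eq:diff},
\begin{equation}\label{eq:short}
\Delta z_{t+j}=A_o^j\Delta z_t+O(d_w),\qquad 0\le j\le n,\quad 0\le t\le k-j.
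\end{equation}
Taking $t=0$ proves the claim for $i<n$. For $i\ge n$, take $t=i-n$.
Multiplying~\eqref{eq:short} by $C_o$ and using~\eqref{eq:diff} gives
$C_oA_o^j\Delta z_t=O(d_w+d_v)$ for $0\le j<n$. The observability matrix of
$(A_o,C_o)$ has a left inverse, so $\Delta z_t=O(d_w+d_v)$.
Now~\eqref{eq:short} with $j=n$ bounds $\Delta z_i$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}

\emph{\underline{Well-posedness:}}
Take any $k$-path from $\X$; the actual run supplies one. By~(i), some point of
$\Xh$ has the same $z_0$. Driving that point with the same noises reproduces
every $z_i$, hence every $Cx_i$, and so gives a $k$-path from $\Xh$. Thus
$F_k(\Xh)\ne\emptyset$.

\medskip\noindent
\emph{\underline{Boundedness of estimation gap:}}
The two paths just described have $\Delta z_k=0$ and
$\Delta u_k=A_u^k\Delta u_0=O(D)$. So every point of the true set is within
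$O(D)$ of the estimate.

For the other direction, fix a $k$-path $(\hat x,\hat w)$ from $\Xh$. Its
difference from any $k$-path $(x,w)$ from $\X$ satisfies $\Delta z_i=O(D)$ by
Lemma~\ref{lem:window}, and
\begin{equation}\label{eq:voc}
\Delta u_k=A_u^k\Delta u_0+\sum_{i<k}A_u^{k-1-i}A_{21}\Delta z_i
+\sum_{i<k}A_u^{k-1-i}B_u\Delta w_i .
\end{equation}
The first two terms are $O(D)$ by~(ii). It remains to choose $(x,w)$ so that the
last sum is $O(d_w)$. In case~(a), any choice works, for example the actual run.

In cases~(b) and~(c), start at $x_0^*$, and use $w_i=w_i^*$ for $i<n$ and
$w_i=\hat w_i$ for $i\ge n$. The outputs are
\[
Cx_i=CA^ix_0^*+\sum_{j<i}H_jw_{i-1-j}.
\]
In case~(b), they equal $Cx_i^*$. In case~(c), with $H_r\ne0$, they equal
$Cx_i^*$ for $i\le n+r$, and $H_r\hat w_{i-1-r}=C\hat x_i$ for $i>n+r$. Either
way, $y_i-Cx_i\in\V_i$, so $(x,w)$ is a $k$-path from $\X$. The last sum
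in~\eqref{eq:voc} now has at most $n$ non-zero terms, and each is $O(d_w)$
by~(ii).\hfill$\square$

\section{Proof of Theorem~\ref{thm:converse}}\label{apx:converse}

A \emph{solution} is any sequence $(x_k,w_k)_{k\in\N}$ obeying~\eqref{eq:state},
with no set constraints. We call it a \emph{drift} if $w_k$ and $Cx_k$ are
bounded but $x_k$ is not. We first prove a lemma, by an eigenvector argument in
the spirit of the Hautus test.

\begin{lemma}[Systems Without Drift]\label{lem:drift}
If $(A,B,C)$ has no drift, then some observability decomposition
satisfies~(ii) and~(a).
\end{lemma}

\begin{proof}
There is no complex drift either, since its real or imaginary part would be a
real one. The solutions with $z_k=0$ and $w_k=0$ show that
$\sup_j\|A_u^j\|<\infty$. After a real change of the coordinate $u$, we may
therefore write $u=(u^{\mathrm s},u^{\mathrm m})$ and
$A_u=\mathrm{diag}(A_{\mathrm s},A_{\mathrm m})$. Here $\rho(A_{\mathrm s})<1$,
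and $A_{\mathrm m}$ is diagonalizable over $\mathbb C$ with all eigenvalues of
modulus one. Write
\[
u_{k+1}^{\mathrm m}=A_{\mathrm m}u_k^{\mathrm m}+Gz_k+Ew_k .
\]

Let $\ell$ be a left eigenvector of $A_{\mathrm m}$ with eigenvalue $\lambda$,
and suppose that $(A_o-\lambda I)\zeta+B_o\omega=0$. The complex solution with
$z_k=\lambda^k\zeta$, $w_k=\lambda^k\omega$, and $u_0=0$ has bounded input and
output, and
\[
\ell u_k^{\mathrm m}=k\lambda^{k-1}\ell(G\zeta+E\omega).
\]
It is not a drift, so $\ell(G\zeta+E\omega)=0$. Thus $\ell\,[G\ \ E]$ vanishes
on the kernel of $[A_o-\lambda I\ \ B_o]$, and
\[
\ell\,[G\ \ E]=q_\ell\,[A_o-\lambda I\ \ B_o]
\]
for some row vector $q_\ell$. Let $\ell$ run through a basis of left
eigenvectors, and define $M$ by $\ell M=q_\ell$. Then
$G=MA_o-A_{\mathrm m}M$ and $E=MB_o$. Both identities remain true when $M$ is
replaced by its real part.

The new coordinate $\bar u=u^{\mathrm m}-Mz$ therefore obeys
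$\bar u_{k+1}=A_{\mathrm m}\bar u_k$. In the decomposition
$(z,u^{\mathrm s},\bar u)$, the matrices $A_{21}$ and $B_u$ feed only the block
$A_{\mathrm s}$, which gives~(ii) and~(a).
\end{proof}

Now assume that the SMF is stable. All data below have $\X=\{0\}\subseteq\Xh$
and the zero actual run, so~(i) holds and $y_k=0$. The proof has three steps.

\medskip\noindent
\textit{Step~1: Reduction.}
Suppose that $(A,0,C)$ has a drift $x_k=A^kx_0$. Take $\Xh=\{0,x_0\}$,
$\W_k=\{0\}$, and $\V_k=\Ball_R$ with $R=\sup_i\|Cx_i\|$. The true set is
$\{0\}$ and the estimate contains $x_k$, contradicting stability. Hence
Lemma~\ref{lem:drift}, applied to $(A,0,C)$, gives a decomposition
satisfying~(ii).

This finishes the proof if~(b) or~(c) holds. Lemma~\ref{lem:drift} finishes it
if $(A,B,C)$ has no drift. We may therefore assume that~(b) and~(c) fail and
that a drift $(x_t,w_t)$ exists, and we derive a contradiction.

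\medskip\noindent
\textit{Step~2: Perturbing the drift.}
Let $r$ be the least index with $H_r\ne0$, and put $K=CA^{r+1}$. Every solution
satisfies
\begin{equation}\label{eq:delay}
Cx_{t+r+1}=Kx_t+H_rw_t .
\end{equation}
Since~(c) fails, we are in one of two cases: $(\alpha)$ $H_{r'}\ne0$ for some
$r'>r$; or $(\beta)$ there is no such $r'$, and $CA^n\ne0$.

Choose a real $\omega$ with $H_r\omega\ne0$ and, in case $(\alpha)$, also
$H_{r'}\omega\ne0$. Choose $s\in(0,1)$ outside the spectrum of $A$, and put
$\eta=(sI-A)^{-1}B\omega$. In case $(\alpha)$, choose $s$ so that also
$K\eta\ne0$. This is possible because $K\eta$ is a rational function of $s$
whose expansion at infinity, $\sum_{j\ge1}H_{r+j}\omega\,s^{-j}$, is non-zero.

The sequence $(s^t\eta,s^t\omega)$ is a bounded solution, so adding
$\varepsilon$ times it to the drift gives another drift. By avoiding countably
many values of $\varepsilon$, we may assume that $H_rw_t\ne0$ for all $t$ and,
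in case $(\alpha)$, that $Kx_t\ne0$ for all $t$.

Then, for each $k$, there is a vector $\xi$ with
\begin{equation}\label{eq:xi}
\|A^t\xi\|\le1\quad\text{and}\quad K(x_t+A^t\xi)\ne0,\qquad 0\le t\le k .
\end{equation}
In case $(\alpha)$, take $\xi=0$. In case $(\beta)$, every $KA^t$ is non-zero,
because $\mathrm{ran}(A^j)\supseteq\mathrm{ran}(A^n)$ for all $j$. The second
requirement in~\eqref{eq:xi} then excludes only finitely many proper affine
subspaces, and these cannot cover a neighbourhood of the origin.

\medskip\noindent
\textit{Step~3: Data with an unbounded gap.}
Put $R=\sup_t\|Cx_t\|+\|C\|$, and define
\[
\Xh=\Ball_{\|x_0\|+1},\qquad \W_t=\{0,w_t\},\qquad
\V_0=\dots=\V_r=\Ball_R,\qquad
\V_{t+r+1}=\Ball_R\setminus\{-H_rw_t\}.
\]
These sets are uniformly bounded and contain the origin, so the data are
admissible.

Consider a $k$-path from $\{0\}$. If its first non-zero noise occurred at a time
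$t<k-r$, then by~\eqref{eq:delay} its output at time $t+r+1\le k$ would be
$H_rw_t$, which $\V_{t+r+1}$ forbids. So only its last $r$ noises can be
non-zero, and
\[
F_k(\X)\subseteq\Ball_{R'},\qquad
R':=\sup_t\|w_t\|\sum_{j<r}\|A^jB\| .
\]

On the other hand, take $\xi$ from~\eqref{eq:xi}. The states $x_t+A^t\xi$,
$0\le t\le k$, with the noises $w_t$ form a $k$-path from $\Xh$. Indeed, their
outputs have norm at most $R$, and by~\eqref{eq:delay} and~\eqref{eq:xi} the
output at time $t+r+1\le k$ differs from $H_rw_t$. Consequently
$g_k\ge\|x_k\|-1-R'$, which is unbounded. This contradicts
stability.\hfill$\square$

\begin{thebibliography}{9}

\bibitem{Witsenhausen}
H.~S. Witsenhausen, Sets of possible states of linear systems given perturbed
observations, \emph{IEEE Trans. Autom. Control} 13 (1968), 556--558.

\bibitem{BertsekasRhodes}
D.~P. Bertsekas and I.~B. Rhodes, Recursive state estimation for a
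set-membership description of uncertainty, \emph{IEEE Trans. Autom. Control}
16 (1971), 117--128.

\bibitem{CongFramework}
Y.~Cong, X.~Wang, and X.~Zhou, Rethinking the mathematical framework and
optimality of set-membership filtering, \emph{IEEE Trans. Autom. Control}
67 (2022); arXiv:2004.04524.

\bibitem{Cong}
Y.~Cong, X.~Wang, and X.~Zhou, Stability of linear set-membership filters with
respect to initial conditions: An observation-information perspective,
arXiv:2203.13966.

\bibitem{Li}
Y.~Li, Y.~Cong, S.~Wang, M.~Guay, and J.~Dong, Asymptotic boundedness of
distributed set-membership filtering, arXiv:2509.14106, 2025.

\bibitem{SontagWang}
E.~D. Sontag and Y.~Wang, Output-to-state stability and detectability of
nonlinear systems, \emph{Systems \& Control Letters} 29 (1997), 279--290.

\bibitem{Knufer}
S.~Kn\"ufer and M.~A. M\"uller, Time-discounted incremental
input/output-to-state stability, arXiv:2004.14836, 2020.

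\bibitem{Chen}
C.-T. Chen, \emph{Linear System Theory and Design}, 3rd ed., Oxford University
Press, 1999, Chapter~6.

\end{thebibliography}

\end{document}
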